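\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\linf}[1]{\| #1 \|_{\infty}}

\begin{document}
\title{A Counting Proof of the Encoded Ensemble Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Encoded ensembles allow a training sample to be removed from a diffusion model without retraining. Dai and Gifford proved that such an ensemble, both before and after the removal, is a nearly unbiased estimator of the ideal ensemble trained on all subsets of the data. Their proof passes through auxiliary random assignments and handles the two estimators separately. We prove the theorem directly. We count the code assignments that give one model a prescribed training set, and we bound the count by comparing two rows of integers. The resulting inequality controls both estimators at once. The argument is self-contained and fits on a page. It also removes a hypothesis, and it makes the bias bound linear rather than quadratic in the size of the dataset.
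\end{abstract}

\section{Introduction}

A natural way to measure the influence of a training sample is to ask what a model would have produced without it. For diffusion models, retraining once per sample is far too expensive. Dai and Gifford \cite{dai2023} avoid this cost with \emph{encoded ensembles}. Each sample is given a binary code that lists the models allowed to train on it, and the sample is later \emph{ablated} by discarding those models. Their main theorem \cite[Theorem 1]{dai2023} says that ablating one sample never erases another, and that the full and ablated ensembles both have small bias.

We give a short proof of this theorem. The bias depends only on the distribution of the training set of a single model, and that distribution has an explicit product formula. The formula shows that no training set is much more likely than it would be under the uniform distribution, and both bias bounds follow from this.

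\subsection{Related work}

Feldman and Zhang \cite{feldman2020} estimated influence by averaging over models trained on random subsets. Encoded ensembles were introduced in \cite{dai2023}, which contains the only proof of the bias bounds that we know. That proof draws codes with replacement, conditions on the absence of a collision, and estimates the probability of a collision. For the ablated ensemble it further conditions on the code of the removed sample, couples two random subsets through uniform thresholds, and estimates the probability that the coupling fails. Theorem 1 of the follow-up \cite{dai2024} keeps only the claim that no other sample is erased. That claim already has a two-line proof in \cite{dai2023}, whose argument we reuse. We have not been able to consult the later journal article \cite{dai2026}.

The underlying probability question concerns $N$ draws from an urn of $M$ balls, with and without replacement. Freedman \cite{freedman1977} showed that, with replacement, the probability of a collision lies between $1-e^{-N(N-1)/(2M)}$ and $N(N-1)/(2M)$. Diaconis and Freedman \cite{diaconis1980} showed that if the balls have two colors and only colors are recorded, the two schemes are within $2N/M$ in total variation. Ehm \cite{ehm1991} and Holmes \cite{holmes2004} sharpened this using Stein's method.

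The work closest to our argument is that of D\"umbgen, Samworth and Wellner \cite{dumbgen2021}. For any two-color urn with $N-1\le M/2$, their Theorem 2 implies that each hypergeometric probability is at most $M/(M-N+1)$ times the corresponding binomial probability. In that range our Lemma \ref{lem-count} is the special case of equally frequent colors, so we do not claim the inequality as new. Their proof locates the largest ratio, separates several cases, and estimates logarithms. For equally frequent colors we replace this with a comparison of factors. The step from a one-sided ratio bound to a bound on total variation is standard, and appears as inequality (2) in \cite{dumbgen2021}. Our proof does not invoke any of these results.

\subsection{Our Contributions}

This note does three things:
\begin{enumerate}
    \item It proves the theorem of Dai and Gifford by one count, with no auxiliary sampling scheme, collision event, coupling, or exponential estimate.
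    \item It treats the full and ablated ensembles in a single calculation.
    \item It replaces the quadratic dependence on the dataset size by a linear one, and drops the requirement that there be twice as many codes as samples.
\end{enumerate}

\section{Methods}

\subsection{Preliminaries}

We first recall the construction of \cite{dai2023}. Complete proofs of Lemma \ref{lem-count} and Theorem \ref{thm-main} are in Appendix \ref{appdx-proofs}.

Let $X$ be a training set of size $N\ge1$. A \emph{code} is a bit vector of length $n$ with exactly $h$ ones. There are $M=\binom{n}{h}$ codes. An \emph{assignment} gives each sample a different code, which requires $M\ge N$. The $i$th \emph{split} $S_i\subseteq X$ consists of the samples whose code has a 1 at position $i$. We write $(m)_k=m(m-1)\cdots(m-k+1)$, with $(m)_0=1$, so that there are $(M)_N$ assignments.

Let $f(x,t,\theta)$ be the output of a denoiser with parameters $\theta$ on input $x$ at time $t$. The $i$th model has parameters $\theta_i=\mathcal{A}(S_i,r_i)$, where $\mathcal{A}$ is the training procedure and the training noise $r_i\sim R$ is independent of the assignment. Fix $x$, $t$, and a sample $\xt\in X$. Exactly $n-h$ splits omit $\xt$, so the encoded ensemble and its ablation are
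\begin{equation}
\label{eqn-actual}
    \hat f_e=\frac1n\sum_{i=1}^n f(x,t,\theta_i),
    \qquad
    \hat f_e^{-\xt}=\frac1{n-h}\sum_{i=1}^n \mathbf{1}_{\xt\notin S_i}\,f(x,t,\theta_i).
\end{equation}
Let $g(S)=\E_{r\sim R}[f(x,t,\mathcal{A}(S,r))]$ be the mean output of a model trained on $S$. The ideal ensembles average $g$ over all subsets of the available data:\footnote{These are Equations 1 and 2 of \cite{dai2023}. The normalizing probability in the second of those equations is $1/2$.}
\begin{equation}
\label{eqn-ideal}
    f_e=2^{-N}\sum_{S\subseteq X}g(S),
    \qquad
    f_e^{-\xt}=2\cdot2^{-N}\sum_{S\subseteq X\setminus\{\xt\}}g(S).
\end{equation}

\subsection{No split is much more likely than under uniform sampling}

When $n=2h$, half of the codes put a sample into $S_i$ and half keep it out. The split is not exactly uniform, because codes cannot be reused. However, this can raise the probability of a given split only by a small factor.

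\begin{lemma}
\label{lem-count}
Let $n=2h\ge2$, and choose the assignment uniformly at random. For every $S\subseteq X$, the probability $p(S)=\Pr(S_i=S)$ does not depend on $i$, and
\[
    2^N p(S)\le\frac{M}{M-N+1}.
\]
\end{lemma}

\subsection{One inequality bounds the bias before and after ablation}

Two observations turn Lemma \ref{lem-count} into the bias bounds:
\begin{enumerate}
    \item No lower bound on $p$ is needed. Since $p$ and the uniform distribution have the same total mass, the total deficit of $p$ equals its total excess.
    \item Ablation needs no separate argument. It restricts both distributions to the sets that omit $\xt$, where their masses are again equal.
\end{enumerate}
The precise statement is the following.

\begin{theorem}
\label{thm-main}
For every assignment and every $\xt\in X$:
\begin{enumerate}
    \item Each sample $x'\neq\xt$ belongs to some split that omits $\xt$.
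\end{enumerate}
Suppose also that the assignment is uniformly random, that $n=2h\ge2$, and that $\linf{f}\le C$ for all values of its arguments. Then for all $x$ and $t$:
\begin{enumerate}
    \setcounter{enumi}{1}
    \item $\linf{\E[\hat f_e-f_e]}\le 2C(N-1)/M$.
    \item $\linf{\E[\hat f_e^{-\xt}-f_e^{-\xt}]}\le 2C(N-1)/M$.
\end{enumerate}
\end{theorem}

\section{Results}

\subsection{The original theorem follows at full strength}

Theorem 1 of \cite{dai2023} consists of Statement 1 and, under the additional hypothesis $M\ge2N$, the bounds
\[
    \linf{\E[\hat f_e-f_e]}\le\ln(16)\,C\,\frac{(N-1)^2}{M},
    \qquad
    \linf{\E[\hat f_e^{-\xt}-f_e^{-\xt}]}\le\ln(16)\,C\,\frac{N^2}{M}.
\]
These follow from Statements 2 and 3, since $2<\ln(16)$ and $N-1\le(N-1)^2\le N^2$ for every integer $N\ge1$.

\subsection{The linear bound is informative for the ensembles that were trained}

Both biases are trivially at most $2C$. Table \ref{tab-bounds} evaluates the bounds for the three main ensembles of \cite{dai2023}. In each case the quadratic bound either does not apply or exceeds $2C$, while the linear bound is below $2C$.

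\begin{table}
\centering
\caption{Bounds on the bias of the full and ablated ensembles (rounded)}
\label{tab-bounds}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lrrrcc}
\hline
Dataset & $N$ & $n$ & $M$ & Bounds of \cite{dai2023} & Theorem \ref{thm-main}\\
\hline
MNIST & 10000 & 16 & 12870 & none, as $M<2N$ & $1.55\,C$\\
CIFAR-10 & 60000 & 20 & 184756 & $54000\,C$ & $0.65\,C$\\
CelebA & 202599 & 24 & 2704156 & $42000\,C$ & $0.15\,C$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

We derived both bias bounds for encoded ensembles from one upper bound on the probability of a split. The proof is simpler and the bound is stronger for the same reason: a model sees only one bit of each code, so only that bit has to be examined. The collision argument of \cite{dai2023} can itself be trimmed, for instance by using a union bound in place of its exponential estimates. It then still needs a second sampling scheme and a conditioning step. It also still compares entire codes, and by Freedman's lower bound a collision is almost certain once $N$ is much larger than $\sqrt M$.

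\subsection{Limitations and Future work}

Like the original theorem, Theorem \ref{thm-main} concerns the expected output of the denoiser at a fixed input. It does not control the variance of a particular ensemble, or the accumulation of error over many denoising steps. Both would be needed for a guarantee about generated samples.

We have not optimized the constant 2, although it cannot be lowered to 1. To see this, take $N=2$, and let a model output $C$ if it was trained on exactly one sample and $-C$ otherwise. Then $f_e=0$ and $\Pr(|S_i|=1)=M/(2(M-1))$, so the bias is $C/(M-1)$.

\appendix
\section*{Appendix}
\section{Proofs}
\label{appdx-proofs}

\subsection{Lemma \ref{lem-count}}

Since $n=2h$, flipping every bit maps codes to codes, so exactly $M/2$ codes have a 1 at position $i$. Let $a=|S|$ and $b=N-a$. We have $S_i=S$ exactly when the $a$ samples in $S$ receive codes from this half and the other $b$ samples receive codes from the other half. Hence $p(S)=(M/2)_a\,(M/2)_b/(M)_N$ for every $i$.

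If $a$ or $b$ exceeds $M/2$, then $p(S)=0$ and we are done. Otherwise, doubling each of the $N$ factors in the numerator gives
\[
    2^Np(S)=\frac{1}{(M)_N}\prod_{j=0}^{a-1}(M-2j)\prod_{j=0}^{b-1}(M-2j).
\]
The doubled factors occupy $N$ distinct positions in the top row of the array
\[
\setlength{\arraycolsep}{6pt}
\begin{array}{ccccccccc}
    M & M & M-2 & M-2 & M-4 & M-4 & \cdots & 2 & 2\\
    M & M & M-1 & M-2 & M-3 & M-4 & \cdots & 3 & 2
\end{array}
\]
Each top entry is positive and at most the entry beneath it, and the bottom row is non-increasing. The product of the doubled factors is therefore at most the product of the first $N$ bottom entries, which is $M\cdot(M)_{N-1}$. Thus
\[
    2^Np(S)\le\frac{M\cdot(M)_{N-1}}{(M)_N}=\frac{M}{M-N+1},
\]
as claimed. \qed

\subsection{Theorem \ref{thm-main}}

\subsubsection{Statement 1}

The codes of $x'$ and $\xt$ are different and have equally many ones. So at some position $i$ the first has a 1 and the second has a 0, which means that $x'\in S_i$ and $\xt\notin S_i$.

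\subsubsection{Statements 2 and 3}

Let $d(S)=p(S)-2^{-N}$ and $\delta=(N-1)/M$. Lemma \ref{lem-count} says that $(1-\delta)p(S)\le2^{-N}$, that is,
\begin{equation}
\label{eqn-excess}
    d(S)\le\delta\,p(S).
\end{equation}
The training noise is independent of the assignment and $n/(n-h)=2$, so taking expectations in Equation \ref{eqn-actual} gives
\[
    \E[\hat f_e]=\sum_{S\subseteq X}p(S)g(S),
    \qquad
    \E[\hat f_e^{-\xt}]=2\sum_{S\subseteq X\setminus\{\xt\}}p(S)g(S).
\]
Subtracting Equation \ref{eqn-ideal}, we see that each bias has the form $\frac1q\sum_{S\in\mathcal F}d(S)g(S)$. For Statement 2, $\mathcal F$ consists of all subsets of $X$ and $q=1$. For Statement 3, $\mathcal F$ consists of the subsets that omit $\xt$ and $q=1/2$.

In both cases $\mathcal F$ has mass $q$ under $p$ as well as under the uniform distribution. (For Statement 3, the code of $\xt$ is uniform, and half of the codes have a 0 at any given position.) So $d$ sums to zero over $\mathcal F$, and its positive terms account for half of $\sum_{S\in\mathcal F}|d(S)|$. Using $\linf{g(S)}\le C$ and Equation \ref{eqn-excess}, we conclude that
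\[
    \Big\|\frac1q\sum_{S\in\mathcal F}d(S)g(S)\Big\|_\infty
    \le\frac Cq\sum_{S\in\mathcal F}|d(S)|
    =\frac{2C}{q}\sum_{S\in\mathcal F}\max(d(S),0)
    \le\frac{2C\delta}{q}\sum_{S\in\mathcal F}p(S)
    =2C\delta.
\]
This proves both statements. \qed

\end{document}
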